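# Finding the First k Facets of the Octahedron in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The OCTANE heuristic for pure 0–1 programs computes the first $k$ extended facets of the $n$-dimensional octahedron met by a half line starting in its interior. Balas, Ceria, Dawande, Margot and Pataki do this in $O(kn\log k)$ time. We give a deterministic algorithm that takes $O(n+k)$ time with unit-cost arithmetic, which is optimal. It also handles the expanded octahedron of any system of canonical inequalities with disjoint supports, where the earlier enumeration takes time quadratic in $n$ per facet. The facets are returned unordered and in a compact form; ordering them adds $O(k\log k)$.

## 1 Introduction

The vertices of the unit cube correspond to the facets of the octahedron circumscribing it. A half line issuing from a fractional point therefore ranks 0–1 points, by the order in which it crosses the hyperplanes of their facets. Balas [1] studied this ranking in connection with intersection cuts. Balas, Ceria, Dawande, Margot and Pataki [2] turned it into the heuristic OCTANE, which has since been implemented in SCIP [4].

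The main algorithmic result of [2] (Theorem 3.8 and Corollary 3.13) is that the first $k$ facets can be found in $O(kn\log k)$ time. The version that performed best in their experiments uses an *expanded* octahedron, which omits the facets violating certain cardinality constraints with disjoint supports. For this version they obtain $O(kn^2\log n)$ in the absence of ties, and their reverse search spends $O(n^2)$ time per facet. For the first facet alone they quote an $O(n^2)$ algorithm of Balas and Zoltners [3]. We know of no later improvement of the enumeration bounds.

The problem asks for the $k$ best solutions of a 0–1 program with a ratio objective. For $k=1$, linear time was achieved by Hansen, Poggi de Aragão and Ribeiro [15] without constraints, and by Eppstein and Hirschberg [11] for weighted averages under one cardinality equation. For linear objectives, heap selection [12] gives constant time per solution in problems such as $k$ shortest paths [9]; see the survey [10]. That approach sorts the possible changes to a solution into fixed heaps, whereas for a ratio their order depends on the solution being changed. Parametric search [16, 17, 7] reduces ratios to linear objectives, but its direct use repeats a test of cost $\Theta(n+k)$ logarithmically many times or more.

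In this paper we solve the problem in $O(n+k)$ time, for the octahedron and for all expanded octahedra, with ties allowed. The main step takes time sublinear in $k$. For any fixed $\varepsilon>0$, we locate in $O(n+k^\varepsilon)$ time a point of the half line at which the number of facets crossed is $k$ up to a factor of two, in a sense that accounts for ties.

Section 2 states the results and outlines the method. Section 3 shows how to find the first facet and how to list the facets crossed before a given point. Section 4 develops an approximate count of these facets. Section 5 uses the count to search along the half line, and gives lower bounds.

## 2 Basic scheme

Let $N=\{1,\dots,n\}$ and
$$K^*=\{x\in\mathbb R^n:\ \delta x\le n/2\ \text{ for all }\delta\in\{\pm1\}^n\}.$$
As in [2], we call $\delta$ a facet, and write $\delta\diamond S$ for the result of flipping its signs on $S\subseteq N$. We are given a possibly empty system of *canonical inequalities*
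$$l^j\le s^j\delta\le u^j\qquad (j=1,\dots,t),$$
where the vectors $s^j\in\{0,\pm1\}^n$ have disjoint nonempty supports, given as lists. Let $\mathcal F$ be the set of facets satisfying the system. These are the facets of the *expanded octahedron* $Q^*$, which is $K^*$ when $t=0$.

Fix $\bar x\in\operatorname{int}K^*$ and $a\in\mathbb R^n$, and put
$$P(\delta)=n/2-\delta\bar x>0,\qquad Q(\delta)=\delta a,\qquad g_\delta(\lambda)=P(\delta)-\lambda Q(\delta).$$
A facet $\delta\in\mathcal F$ is *reachable* if $Q(\delta)>0$. The half line $\{\bar x+\lambda a:\lambda\ge0\}$ then meets its hyperplane at $\lambda=\Lambda(\delta)=P(\delta)/Q(\delta)$. The *first $k$ facets* are $k$ reachable facets with the smallest values of $\Lambda$, ties being broken arbitrarily, or all reachable facets if there are fewer than $k$.

For $\lambda>0$, let $M(\lambda)$ and $M^<(\lambda)$ count the reachable facets with $\Lambda(\delta)\le\lambda$ and $\Lambda(\delta)<\lambda$, respectively. Equivalently, they count the $\delta\in\mathcal F$ with $g_\delta(\lambda)\le0$ and $g_\delta(\lambda)<0$. Let $M^<(\infty)$ be the number of reachable facets.

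**Example 2.1** Take $t=0$, $\bar x=(0.4,0,0)$ and $a=(0,0.3,1)$. The reachable facets are $(+++)$, $(-++)$, $(+-+)$ and $(--+)$, with $\Lambda=\frac{11}{13},\frac{19}{13},\frac{11}{7},\frac{19}{7}$. At $\lambda=\frac{11}{13}$, the third has a smaller value of $g_\delta$ than the second. Ranking by the linear objective at the first intersection thus gives the wrong order. □

Arithmetic operations and comparisons have unit cost, and $\log k$ is read as at least 1. Facets are returned as *records*. A record has constant size and points into a shared structure. It gives $P(\delta)$ and $Q(\delta)$ in constant time. It also gives the set $S$ on which $\delta$ differs from a base facet, common to all records, in time $O(1+|S|)$.

**Theorem 2.2** *For every $\bar x\in\operatorname{int}K^*$, every direction $a$ and every system of canonical inequalities with disjoint supports, records of the first $k$ facets can be computed deterministically in $O(n+k)$ time. Each of these facets differs from the base facet in $O(\log k)$ entries.*

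Consequently the facets can be sorted by $\Lambda$, and their flips written out, in total time $O(n+k\log k)$. They can be written out in order as full $n$-vectors in time $O(kn)$.

**Theorem 2.3** *Fix $\varepsilon>0$. Under the same assumptions, one can compute deterministically in $O(n+k^\varepsilon)$ time a value $\hat\lambda\in(0,\infty]$ such that $M^<(\hat\lambda)<2k$, and $M(\hat\lambda)\ge k$ if $\hat\lambda$ is finite.*

The algorithm has three steps:

1. Find a first facet $\delta^*$.
2. Find $\hat\lambda$ by a parametric search in which $M(\lambda)$ is only estimated.
3. List the facets crossed before $\hat\lambda$, and select $k$ of them or add tied ones.

Step 2 combines two known devices. One is approximate counting by merging and sparsifying lists, as in Gawrychowski, Markin and Weimann [14]. The other is a search whose tests become cheaper as it proceeds, as in Frederickson and Zhou [13]. What allows us to combine them is Lemma 4.1, by which accurate counting is needed on only a few indices.

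We now normalize the constraints. After reflecting coordinates we may assume that $s^j\in\{0,1\}^n$. The supports, together with the set of uncovered indices if it is nonempty, partition $N$ into *blocks*. Then $\delta\in\mathcal F$ if and only if the number of $+$ entries in each block $B$ lies between two integers $l_B$ and $u_B$. We may assume $0\le l_B\le u_B\le |B|$, since otherwise $\mathcal F$ is empty.

An affine function can be minimized over $\mathcal F$ in $O(n)$ time. In each block, put $+$ on the $\min\{u_B,\max\{l_B,z\}\}$ indices with the smallest coefficients, where $z$ is the number of negative coefficients in the block. These indices are found by linear-time selection [5].

**Definition 2.4** *Fix a base facet $\delta^\circ\in\mathcal F$.*

1. *The* classes *$B^+$ and $B^-$ of a block $B$ consist of its indices with $\delta^\circ_i=+1$ and $\delta^\circ_i=-1$, respectively.*
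2. *A set $S\subseteq N$ is* admissible *if $\delta^\circ\diamond S\in\mathcal F$.*
3. *A* move *is an admissible singleton, or a pair with one index in each class of a block.*
4. *We write $\nu(S)=\sum_B\max\{|S\cap B^+|,|S\cap B^-|\}$.*

The next decomposition is essentially the one in the proof of Theorem 4.3 of [2].

**Lemma 2.5** *An admissible set $S$ is a disjoint union of $\nu(S)$ moves such that the union $S'$ of any $j$ of them is admissible and has $\nu(S')=j$.*

**Proof** A set is admissible if and only if, in each block, the difference $|S\cap B^-|-|S\cap B^+|$ lies in a prescribed interval containing 0. In each block form as many pairs as possible. The leftover singletons lie in one class. Hence the difference for any subcollection lies between 0 and the difference for $S$, and each move contributes one to $\nu$. □

Our searches maintain an open interval $I=(\lambda',\lambda'')$. A *test* at $\lambda\in I$ replaces one endpoint of $I$ by $\lambda$. Given a multiset of *critical values*, a *halving step* tests a median of those lying in $I$, if there are any. At most half of them remain in $I$ afterwards.

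## 3 Two subroutines

### 3.1 The first facet

We use prune-and-search in the manner of [11], carried out in all blocks at once. The geometric tool is the cutting theorem [6] in the following form. Given $m$ lines in the plane, not necessarily distinct, one can subdivide the plane in $O(m)$ time into $O(1)$ possibly unbounded triangles, the interior of each meeting at most $m/8$ of the lines.

**Lemma 3.1** *Let $c_1,\dots,c_m$ be affine functions of $\lambda$, and let $0\le\kappa\le m$. Call $i$* chosen *at $\lambda$ if it is among the first $\kappa$ indices in the lexicographic order of $(c_i(\lambda),i)$. In $O(m)$ time one can compute $O(1)$ critical values with the following property. Given an open interval $I$ containing none of them, one can determine in $O(m)$ time at least $m/8$ indices, each of which is known to be chosen throughout $I$ or nowhere in $I$.*

**Proof** For $m<8$ take all pairwise crossings as critical values. Let $m\ge 8$. We may assume $\kappa\ge m/2$; otherwise negate the functions, reverse their numbering and replace $\kappa$ by $m-\kappa$.

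Take a cutting for the graphs of the $c_i$. The critical values are the abscissae of its vertices and vertical edges. Over $I$ its edges are graphs of affine functions $\theta_1<\dots<\theta_p$. Each open region into which they divide $I\times\mathbb R$ meets at most $m/8$ lines. For $\theta$ among these functions and $0\le j\le m$, put
$$D_{\theta,j}(\lambda)=\{i:\ c_i(\lambda)<\theta(\lambda),\ \text{ or }\ c_i(\lambda)=\theta(\lambda)\text{ and }i\le j\}.$$
This is an initial segment of the order at $\lambda$.

Fix $\lambda^\circ\in I$. As $(\theta,j)$ increases lexicographically, $|D_{\theta,j}(\lambda^\circ)|$ grows from at most $m/8$ to at least $7m/8$, in steps of at most $m/8$. So we can find $(\theta,j)$ with $m/4\le|D_{\theta,j}(\lambda^\circ)|\le3m/8$.

The membership of $i$ in $D_{\theta,j}(\lambda)$ can vary on $I$ only if $c_i$ crosses $\theta$ there. Such a line enters the region just above $\theta$, so there are at most $m/8$ of them. Hence $|D_{\theta,j}(\lambda)|\le m/2\le\kappa$ on $I$. The members of $D_{\theta,j}(\lambda^\circ)$ that do not cross $\theta$ are therefore chosen throughout $I$, and there are at least $m/8$ of them. □

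**Theorem 3.2** *In $O(n)$ time one can find a first facet of $Q^*$, or establish that no facet is reachable.*

**Proof** Maximize $Q$ over $\mathcal F$. If the maximum is not positive, stop. Otherwise let $\lambda'=0$, and let $\lambda''$ be the value of $\Lambda$ at the maximizer. Let $\lambda_1$ be the least value of $\Lambda$, and put $f(\lambda)=\min_{\delta\in\mathcal F}g_\delta(\lambda)$. For $\lambda>0$ we have $f(\lambda)\le0$ if and only if $\lambda\ge\lambda_1$. We test by the sign of $f$, and so maintain $\lambda'<\lambda_1\le\lambda''$.

Write $g_\delta(\lambda)=c_0(\lambda)+\sum_{i:\,\delta_i=+1}c_i(\lambda)$. Add to each block $u_B-l_B$ dummy items of cost zero. Computing $f(\lambda)$ now means choosing exactly $u_B$ items of least total cost in each block, and there are at most $2n$ items in all.

We gradually fix items as chosen or rejected, in such a way that for every $\lambda\in I$ some optimal choice agrees with all the fixings. We keep the sum of the costs of the items fixed as chosen. If $m$ items are free, a test then takes $O(m)$ time.

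In one round, apply Lemma 3.1 to the free items of each unfinished block. Count each critical value as many times as its block has free items. This gives a multiset of size $O(m)$, and after $O(1)$ halving steps at most $m/2$ of its members lie in $I$. The blocks with no critical value in $I$ then contain at least $m/2$ free items, and the lemma fixes at least $m/16$ of these. The round takes $O(m)$ time, so all rounds together take $O(n)$.

At the end a single facet $\delta$ satisfies $g_\delta=f$ on $I$. By continuity $g_\delta(\lambda_1)=f(\lambda_1)=0$, so $\delta$ is a first facet. □

### 3.2 Listing facets below a threshold

The next lemma concerns a linear objective, and uses standard heap techniques in the style of [9].

**Lemma 3.3** *Let $\varphi$ be an affine function and $m\ge1$. In $O(n+m)$ time one can produce records of $m$ distinct facets $\delta\in\mathcal F$ with $\varphi(\delta)\le0$, or of all of them if there are fewer. The same holds for the condition $\varphi(\delta)<0$, with the same base facet. Each listed facet differs from the base facet in $O(\log m)$ entries.*

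**Proof** We treat the weak inequality. For the strict one, make all comparisons with budgets strict.

Let the base $\delta^\circ$ minimize $\varphi$ over $\mathcal F$. Write $\varphi(\delta^\circ\diamond S)=w(S)-b$, where $w(S)=\sum_{i\in S}w_i$. Call an admissible set *cheap* if $w(S)\le b$. We may assume $b\ge0$, as otherwise there is nothing to list. All moves have nonnegative cost, so any union of moves from the decomposition of a cheap set is cheap.

We stop as soon as $m$ distinct cheap sets have been found. We also stop if a cheap set with $\nu(S)\ge\log_2m$ appears. In that case we return $m$ unions formed from $\lceil\log_2m\rceil$ of its moves. This ensures the bound on the number of flips.

We repeatedly use one fact. Consider an array forming a heap-ordered binary tree in which parents precede their children. Depth-first search reports the positions before $p$ with key at most $\tau$, in constant time plus constant time per position reported so far. A heap is built in linear time.

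*Step 1: subsets of a class.* Suppose the first $j$ positions of an array hold the $j$ cheapest indices of a class in order, and the remaining indices form a heap. (A class with at most $j$ indices is fully sorted.) For $s\le j$, the positions after $s$ form a heap-ordered tree rooted at $s+1$. Let $\sigma_s$ be the cost of the first $s$ positions.

Given $p>s$ and $\tau\ge\sigma_s$, we list the $s$-subsets of positions before $p$ with cost at most $\tau$ as follows. Output the first $s$ positions. Then, if $s\ge1$, consider each position $p'$ with $s<p'<p$ whose cost $w'$ is at most $\tau-\sigma_{s-1}$. Add its index to the current set, and recurse with $(s-1,p',\tau-w')$. Every subset is obtained once, according to its last position. Every call begins with an output, so the time is constant per subset.

*Step 2: one block.* We list the nonempty cheap subsets of a block $B$ in stages $j=1,2,\dots$, where stage $j$ lists those with $\nu(S)=j$. First extend the sorted part of each class by one extraction from its heap. Then examine the $O(j)$ admissible pairs of sizes $(s,s')$ with $\max\{s,s'\}=j$. If $\sigma^+_s+\sigma^-_{s'}\le b$, use Step 1 to list the $s$-subsets $S^+$ of $B^+$ with cost at most $b-\sigma^-_{s'}$. For each of them, list the $s'$-subsets of $B^-$ with cost at most $b-w(S^+)$.

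We finish after the first stage with no output. This is correct, because deleting a move preserves cheapness. Apart from constant time per output, the first $j$ stages cost $O(|B|+j^2+j\log|B|)=O(|B|+2^j)$. If stage $j$ is reached, at least $2^{j-1}-1$ sets have already been listed. Over all blocks, this step therefore takes $O(n+m)$ time.

*Step 3: combining blocks.* Arrange each nonempty block list as a heap, and arrange these blocks in a heap keyed by their least cost. A recursive call has a current set, a position $p$ and a remaining budget $\tau$. It outputs the current set. It then considers each block at a position $p'<p$ with key at most $\tau$, and each set $S$ in its list with $w(S)\le\tau$. It adds $S$ and recurses with $(p',\tau-w(S))$.

Start with the empty set, all blocks and budget $b$. As the listed costs are nonnegative, each cheap set is output exactly once, in constant time per set.

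Throughout, sets are stored as linked lists with shared tails. An item is an index, an initial segment of a sorted array, or a pointer to a set from Step 2. Running totals give $w$, $\nu$, $P$ and $Q$. These lists are the required records. □

## 4 Counting the intersected facets approximately

From now on the base facet is the first facet $\delta^*$ found in Theorem 3.2, and $\lambda>\lambda_1=\Lambda(\delta^*)$. Put
$$w_i=2\delta^*_i(\bar x_i+\lambda a_i),\qquad b=-g_{\delta^*}(\lambda)>0 .$$
Then $g_{\delta^*\diamond S}(\lambda)=w(S)-b$. Thus $M(\lambda)$ is the number of *cheap* sets, that is, admissible sets with $w(S)\le b$. Moves may now have negative cost.

**Example 2.1 continued** Here $w=(0.8,\ 0.6\lambda,\ 2\lambda)$ and $b=1.3\lambda-1.1$. At $\lambda=3/2$ the cheap sets are $\emptyset$ and $\{1\}$. The order of $w_1$ and $w_2$ changes at $\lambda=4/3$. □

Fix a positive integer $\rho$, to be chosen in terms of $\varepsilon$. Constants in $O(\cdot)$ may depend on $\rho$. Let
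$$L=\lceil\log_2k\rceil+2,\qquad R=2L+\rho\lceil(2k)^{1/\rho}\rceil=O(k^{1/\rho}).$$

### 4.1 A small core

Among the blocks that contain a move, take the $R$ whose cheapest moves cost least, and call them *leading*. The *core* $U$ consists of the $R$ cheapest indices of each class of each leading block. In both selections, take everything if fewer than $R$ are available, and break ties arbitrarily.

We have $|U|\le2R^2$, and every leading block has a cheapest move inside $U$. Restricting attention to the cheapest exchanges is an idea familiar from [8]. Our core is far smaller than $k$, however, and the other indices cannot be discarded.

Call an admissible set $S$ *short* if $\nu(S)\le L$ and $|S\setminus U|\le2\rho$.

**Lemma 4.1** *At least $\min\{M(\lambda),2k\}$ cheap sets are short.*

**Proof** We may assume that some cheap set is not short, and we exhibit $2k$ short cheap sets.

**Case 1** *Some cheap set $S$ has $\nu(S)\le L$ and $|S\setminus U|>2\rho$.* Decompose $S$ by Lemma 2.5. Its *outliers* are its moves in nonleading blocks and the individual indices of $S\setminus U$ in leading blocks. There are more than $\rho$ outliers. We replace them one at a time, as follows.

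- A move is replaced by a fixed cheapest move, inside $U$, of a leading block that is not met by $S$ and has not been used before.
- An index is replaced by an index of $U\setminus S$ in the same class that has not been used before.

If there is an outlier of the first kind, there are exactly $R$ leading blocks. If there is one of the second kind, its class has exactly $R$ indices in $U$. The set $S$ meets at most $L$ blocks and has at most $L$ indices in each class. Hence each replacement has at least $R-2L$ options.

The resulting set is admissible, lies in $U$, has the same value of $\nu$ as $S$, and costs no more. It is therefore cheap and short. It also determines the collection of substitutes used, since substitute indices lie in blocks met by $S$ and substitute moves lie in distinct other blocks.

Fix the replacements of all but $\rho$ outliers and vary the remaining ones. The number of distinct sets obtained is at least
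$$\frac{(R-2L)^\rho}{\rho!}\ \ge\ \Big(\frac{R-2L}{\rho}\Big)^\rho\ \ge\ 2k .$$

**Case 2** *Every cheap set with $\nu\le L$ is short.* Then some cheap set $S$ has $\nu(S)>L$. Take the $L$ cheapest moves in its decomposition. Either none of them has positive cost, or all the omitted moves do. Their total cost is thus at most $\max\{0,w(S)\}\le b$.

Of any two complementary subcollections of these $L$ moves, one costs at most $b/2\le b$. This gives at least $2^{L-1}\ge2k$ cheap sets with $\nu\le L$, and all of them are short. □

### 4.2 Tables

A *list* $X$ is a finite sequence of pairs (value, positive multiplicity). Let $X(\tau)$ be the total multiplicity of the values that are at most $\tau$, and write $X\preceq Y$ if $X(\tau)\le Y(\tau)$ for all $\tau$. A scalar multiple of a list scales its multiplicities.

Let $X\uplus Y$ denote concatenation. Let $X\oplus Y$ be the list of all pairwise sums of values, with multiplicities multiplied. Both operations are monotone for $\preceq$ in each argument. For $\oplus$ this follows from
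$$(X\oplus Y)(\tau)=\sum_{(x,\mu)\in X}\mu\,Y(\tau-x).$$

We use the following variant of the sparsification in [14]. To *thin* a list $X$ with integer multiplicities at precision $\eta\in(0,1]$, sort it by value, breaking ties by position. Let $W_i$ be the total multiplicity of its first $i$ entries. Keep the first entry. Scanning onward, keep entry $i$ whenever $W_i\ge(1+\eta)W_j$, where $j$ is the last entry kept, and give it multiplicity $W_i-W_j$.

For any $\tau$, the new list $Y$ has $Y(\tau)=W_j$, where $j$ is the last kept entry of value at most $\tau$. If there is no such entry, then $X(\tau)=Y(\tau)=0$. Hence
$$(1+\eta)^{-1}X\preceq Y\preceq X. \tag{4.1}$$
If the total multiplicity is $W$, then $Y$ has $O(1+\eta^{-1}\log W)$ entries.

We next place the indices on the leaves of a complete binary tree. For a block $B$, let $2^d$ be the least power of two that is at least $|B|$. Give $B$ a run of $2^{d+1}$ consecutive leaves, with $B^+$ in the first half and $B^-$ in the second. Unused leaves are empty. Order the runs by decreasing length, using bucket sort, and pad the total to a power of two $n'=2^H<8n$.

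Each run is the leaf set of a *block node*, whose two children hold the two classes. The tree does not depend on $\lambda$ and is built in $O(n)$ time.

Let $N_v$ be the set of indices under a node $v$. Let $\mathcal S_v$ consist of all subsets of $N_v$ if $v$ is strictly below a block node, and of the admissible subsets of $N_v$ otherwise. Let $X_v^s$ have an entry $(w(S),1)$ for each $S\in\mathcal S_v$ of size $s$. If $v$ has children $v'$ and $v''$, then
$$X_v^s=\biguplus_{s'+s''=s}X_{v'}^{s'}\oplus X_{v''}^{s''}, \tag{4.2}$$
where at a block node only the admissible pairs of sizes $(s',s'')$ are included.

Give each nonleaf node a *cap* $q_v$ and a *precision* $\eta_v$. We define *tables* $Y_v^s$ from the bottom up. At the leaves $Y_v^s=X_v^s$. At other nodes, for $s\le q_v$, apply the right side of (4.2) to the tables of the children and thin the result at precision $\eta_v$. For $s>q_v$ the table is empty.

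**Lemma 4.2** *Let $Z_v^s$ have one entry for each $S\in\mathcal S_v$ of size $s$ such that $|S\cap N_u|\le q_u$ at all nonleaf nodes $u$ of the subtree of $v$. Let this entry have value $w(S)$ and multiplicity $\prod_u(1+\eta_u)^{-1}$, the product being over those nodes $u$ for which $S\cap N_u\neq\emptyset$. Then $Z_v^s\preceq Y_v^s\preceq X_v^s$.*

**Proof** The three lists coincide at leaves and for $s=0$. For $s>q_v$ the first two are empty. For $1\le s\le q_v$, the right side of (4.2) applied to the lists $Z$ of the children gives $(1+\eta_v)Z_v^s$. Both inequalities now follow by induction from monotonicity and (4.1). □

### 4.3 The estimate

We use two settings of the parameters:

- The *coarse* setting at height $h$ has cap $2\rho$ and precision $1/(16\rho h^2)$.
- The *fine* setting has cap $2L$ and precision $1/(8LH)$.

Use the fine setting at the nodes with $N_v\cap U\ne\emptyset$, and the coarse setting elsewhere. With the resulting tables, define
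$$E(\lambda)=\sum_s Y^s_{\rm root}(b).$$

**Theorem 4.3** $\ \frac12\min\{M(\lambda),2k\}\le E(\lambda)\le M(\lambda)$.

**Proof** The upper bound is immediate from Lemma 4.2. For the lower bound, let $S$ be short. Then $|S|\le2L$, and at a coarse node $u$ we have $S\cap N_u\subseteq S\setminus U$. So $S$ respects all caps.

At most $2LH$ fine nodes meet $S$, and their precisions sum to at most $1/4$. Each coarse node meeting $S$ is an ancestor of one of the at most $2\rho$ indices of $S\setminus U$. The precisions of these nodes sum to at most
$$2\rho\sum_{h\ge1}\frac1{16\rho h^2}<\frac14 .$$
Hence $S$ has multiplicity at least $\exp(-1/2)>1/2$ in $Z^{|S|}_{\rm root}$. Lemmas 4.1 and 4.2 complete the proof. □

We compute $E(\lambda)$ in two phases. The first does not require knowing $U$. It computes the *coarse data* of every node, which consist of two things:

- its tables when the coarse setting is used everywhere;
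- its *key*, which is a cheapest index of $N_v$ if $v$ is strictly below a block node, and a cheapest move contained in $N_v$ otherwise, if there is one.

A key is obtained from the keys of the children by $O(1)$ comparisons. At a block node, the candidates are the pair formed by the two child keys and whichever of the two singletons are admissible.

Every table value and every key cost is a sum of some of the $w_i$. We store it as an affine function of $\lambda$.

**Lemma 4.4** *The following hold.*

*(1) Given the coarse data of its children, those of a node of height $h$ are determined by the signs of $O(h^{12})$ affine functions of $\lambda$. These functions, and the data at any given $\lambda$, can be computed in $O(h^{12})$ time.*

*(2) There is a constant $c\ge3$, independent of $\rho$, such that $E(\lambda)$ can be computed from the coarse data in $O((RH)^c)$ time. This computation depends on $\lambda$ only through the signs of affine functions.*

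**Proof** (1) A coarse table at height $h$ has total multiplicity at most $2^{2\rho h}$, and hence has $O(h^3)$ entries. The lists formed by (4.2) therefore have $O(h^6)$ entries. Thinning them depends only on their order, which is determined by the pairwise differences of the values. The key requires $O(1)$ further signs.

(2) To find the leading blocks, keep a set of nodes, initially the root alone. Remove a node with the cheapest key and follow this key down to a block node, adding to the set the siblings passed on the way. Repeat up to $R$ times, while a node with a key remains. The set has $O(RH)$ members, so this takes $O(R^2H)$ time. The same procedure, started at a class and continued to the leaves, finds the $R$ cheapest indices of that class. Thus $U$ is found in $O(R^3H)$ time.

There are at most $2R^2H$ fine nodes. All descendants of any other node are coarse, so its tables are already known. A fine node has at most $2L+1$ nonempty tables, each with $O(L^2H^2)$ entries and multiplicities of $O(LH)$ bits. We compute these from the bottom up and compare the values at the root with $b$. Since $L\le R$, the time is bounded by a polynomial in $R$ and $H$ whose degree does not depend on $\rho$. □

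## 5 Searching along the half line

### 5.1 The search

Start with $I=(\lambda',\lambda'')=(\lambda_1,\infty)$. A test at $\lambda\in I$ computes $E(\lambda)$. It sets $\lambda''=\lambda$ if $E(\lambda)\ge k$, and $\lambda'=\lambda$ otherwise. By Theorem 4.3, the first outcome implies $M(\lambda)\ge k$ and the second implies $M(\lambda)<2k$. Since $M^<(\lambda_1)=0$, we always have
$$M^<(\lambda')<2k,\qquad\text{and}\qquad \lambda''=\infty\ \text{ or }\ M(\lambda'')\ge k. \tag{5.1}$$
We do not need $E$ to be monotone.

Call a node *settled* once we have stored coarse data for it, in the form of affine functions, that are valid throughout $I$. The leaves are settled from the start, and settled nodes stay settled as $I$ shrinks.

An unsettled node is *ready* if both its children are settled. Its critical values are the roots of the nonconstant functions in Lemma 4.4(1). If none of them lies in $I$, we can settle the node by computing its data at any one point of $I$.

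We keep a list of the unsettled nodes at each height. A test computes coarse data only for these nodes, and then applies Lemma 4.4(2).

**Algorithm Settle**

&emsp;**for** $s=1,\dots,H$

&emsp;&emsp;**for** $h=1,\dots,s$

&emsp;&emsp;&emsp;Collect the critical values of the ready nodes of height $h$.

&emsp;&emsp;&emsp;Perform halving steps until at most $n'/(s\,2^{s+1})$ of them lie in $I$.

&emsp;&emsp;&emsp;Settle each of these nodes that has no critical value in $I$.

&emsp;&emsp;**end for**

&emsp;**end for**

**Lemma 5.1** *Algorithm Settle settles every node, and takes $O(n+H^3(RH)^c)$ time.*

**Proof** Let $m_h$ be the number of unsettled nodes of height $h$. We claim that at the start of iteration $s$ of the outer loop,
$$m_h\le n'/2^s\quad\text{for all }h. \tag{5.2}$$
This holds for $s=1$, since $m_0=0$ and there are $n'/2^h$ nodes of height $h$.

After height $h\le s$ has been processed in iteration $s$, each unsettled node of that height has an unsettled child or a critical value in $I$. Hence
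$$m_h\le m_{h-1}+\frac{n'}{s\,2^{s+1}}.$$
It follows that $m_h\le n'/2^{s+1}$ for $h\le s$. For $h>s$ this bound is automatic. This proves (5.2). After iteration $H$ we have $m_h\le1/2$, so all nodes are settled.

By (5.2) and Lemma 4.4, a test during iteration $s$ costs
$$O\Big(\sum_{h\le s}h^{12}\frac{n'}{2^s}+\sum_{h>s}h^{12}\frac{n'}{2^h}+(RH)^c\Big)=O\Big(s^{13}\frac{n'}{2^s}+(RH)^c\Big).$$
Each pass of the inner loop collects $O(s^{12}n'/2^s)$ critical values. It therefore needs $O(\log(s+1))$ halving steps. Iteration $s$ thus makes $O(s^2)$ tests, and takes $O(s^{15}n'/2^s+s^2(RH)^c)$ time in all. Since $\sum_s s^{15}2^{-s}$ converges, summing over $s$ gives the bound. □

**Proof of Theorem 2.3** Apply Theorem 3.2, and return $\hat\lambda=\infty$ if no facet is reachable. Otherwise build the tree and run Algorithm Settle. From then on a test costs $O((RH)^c)$.

Next simulate the computation of Lemma 4.4(2) for an unspecified $\lambda\in I$, as in Megiddo [16]. Whenever it requires the sign of a nonconstant affine function whose root lies in $I$, test that root. The sign is then constant on the new interval, and the simulation continues. This takes $O((RH)^{2c})$ time. At the end $E$ has a known constant value on $I$.

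**Case 1** *This value is at least $k$.* Then $M\ge k$ on $I$. Since $M$ is right-continuous, $M(\lambda')\ge k$. By (5.1) we may take $\hat\lambda=\lambda'$.

**Case 2** *This value is less than $k$.* Then $M<2k$ on $I$. Letting $\lambda$ increase to $\lambda''$ gives $M^<(\lambda'')<2k$. By (5.1) we may take $\hat\lambda=\lambda''$.

The total time is $O(n+(RH)^{2c})$. We have
$$(RH)^{2c}\le R^{4c}+H^{4c}=O(k^{4c/\rho}+n).$$
As $c$ does not depend on $\rho$, we can choose $\rho=\lceil4c/\varepsilon\rceil$. □

**Proof of Theorem 2.2** Compute $\hat\lambda$ by Theorem 2.3 with $\varepsilon=1$. Put $\varphi(\delta)=g_\delta(\hat\lambda)$ if $\hat\lambda$ is finite, and $\varphi(\delta)=-Q(\delta)$ otherwise. Lemma 3.3 with $m=2k$ lists all $M^<(\hat\lambda)$ facets with $\varphi(\delta)<0$.

If there are at least $k$ of them, select $k$ with the smallest values of $\Lambda$ in linear time. If there are fewer and $\hat\lambda=\infty$, return them all.

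In the remaining case $M^<(\hat\lambda)<k\le M(\hat\lambda)$. Use Lemma 3.3 again to list $k$ facets with $\varphi(\delta)\le0$. At least $k-M^<(\hat\lambda)$ of these have $\Lambda(\delta)=\hat\lambda$. Add that many of them to the first list. Both lists have the same base facet, and the total time is $O(n+k)$. □

### 5.2 Lower bounds

**Proposition 5.2** *The following hold, even without canonical inequalities.*

*(1) For $k\le2^{n-1}$, producing records of the first $k$ facets requires $\Omega(n+k)$ time in the worst case.*

*(2) For $n\ge3$ and $3\le k\le n+1$, a decision tree using sign tests needs depth $\Omega(k\log k)$ to list them in order.*

**Proof** (1) Take $\bar x=0$ and a generic $a$. Then $2^{n-1}$ facets are reachable, so $k$ records must be written. The unique first facet is the sign vector of $a$, and it is the member of the output with the largest value of $Q$. The records give this value, $\sum_i|a_i|$, so every $a_i$ must be read.

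(2) Let $e$ be the all-ones vector. Take $a=e$ and distinct entries $\bar x_i\in[\frac15,\frac14]$. For every reachable facet,
$$\Lambda(e\diamond S)=\frac{P(e)+2\sum_{i\in S}\bar x_i}{n-2|S|}.$$
A set with $|S|\ge2$ has a larger numerator and a smaller denominator than any singleton. Thus $e$ comes first, followed by the single flips in increasing order of $\bar x_i$. There are at least $(k-1)!$ possible outputs, so the depth is at least $\log_3(k-1)!$. □

## 6 Conclusions

- With unit-cost arithmetic, selecting the first $k$ facets has worst-case complexity $\Theta(n+k)$, for the octahedron and for expanded octahedra with disjoint canonical inequalities.
- Listing the facets in order takes $O(n+k\log k)$ time. This is optimal for $k\le n+1$ among algorithms that branch on sign tests. We do not claim that it is optimal for much larger $k$.
- The results are asymptotic. The constants in Sections 4 and 5 are large, and we make no claim of a practical gain at the value $k=100$ used in [2].
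- The proofs use the disjointness of the supports. We leave open whether linear time is possible for nested supports.
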